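\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Eig}{Eig}

\begin{document}

\title{\bf Eigenvalues of stochastic Hamiltonian systems with boundary conditions and their dependence on the driving noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Peng, and later Jing and Wang, studied the eigenvalues of one-dimensional monotone stochastic Hamiltonian systems driven by a Brownian motion, under the structural condition $H_{23}=-H_{33}H_{13}$. We determine how far the Brownian motion can be replaced by another martingale $M$ with $\langle M\rangle_t=t$. Under the structural condition, the eigenvalues are the same for every such $M$. For Lipschitz coefficients the condition is also necessary. If it fails, there is a half-line without Brownian eigenvalues in which any countable set consists of eigenvalues for a suitable $M$. This $M$ has the predictable representation property in its own filtration, and equals a Brownian motion with probability arbitrarily close to one. For continuous coefficients we describe all the sets of eigenvalues that occur. In dimension one, a new eigenvalue requires infinitely many jumps. In dimension two we give a system with constant coefficients and exactly one eigenvalue, which gains any prescribed countable subset of a half-line as eigenvalues when its Brownian motion is replaced by a suitable Brownian motion of the same filtration.
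\end{abstract}

\noindent{\bf Keywords}: Eigenvalue problem; Stochastic Hamiltonian system; Forward-Backward SDE; Normal martingale; Weak solution; Riccati equation.

\medskip
\noindent{\bf 2020 AMS MSC}: 60H10; 60G44; 34F05; 34L15.

\section{Introduction}

Fix $T>0$. A \emph{noise} is a real c\`adl\`ag martingale $M$ such that $M_0=0$ and $M_t^2-t$ is a martingale, together with its filtered probability space $(\Omega,\F,\mathbb F,\mathbb P)$. We require the usual conditions and the separability of $L^2(\F_T)$. Such martingales are also called normal. The noise has the \emph{predictable representation property} (PRP) if every element of $L^2(\F_T)$ is a constant plus a stochastic integral against $M$. The letter $B$ stands for a Brownian motion with its augmented natural filtration.

We study the eigenvalue problem
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\mathrm dx_t=[H_{21}x_t+(H_{22}-\lambda h_{22})y_t+H_{23}z_t]\dd t+[H_{31}x_{t-}+H_{32}y_{t-}+H_{33}z_t]\dd M_t,\\
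&-\mathrm dy_t=[H_{11}x_t+H_{12}y_t+H_{13}z_t]\dd t-z_t\dd M_t,\qquad t\in[0,T],\\
&x_0=0,\qquad y_T=0.
\end{aligned}
\right.
\end{equation}
The unknowns take values in $\R^n$, the coefficients are deterministic, and the $3n\times3n$ matrix $H=(H_{ij})$ is symmetric. In a solution, $(x,y)$ is adapted and c\`adl\`ag, $z$ is predictable, and $\E[\sup_t(|x_t|^2+|y_t|^2)+\int_0^T|z_t|^2\dd t]<\infty$. The equation is always taken as written, with no martingale term orthogonal to $M$. We denote by $\Eig(M)$ the set of real $\lambda$ for which there is a nonzero solution. The monotonicity condition of \cite{HP} asks that, for some $\beta>0$ and in the sense of quadratic forms,
\begin{equation}\label{mon}
\begin{bmatrix}-H_{11}&-H_{12}&-H_{13}\\H_{21}&H_{22}&H_{23}\\H_{31}&H_{32}&H_{33}\end{bmatrix}\le-\beta I_{3n},\qquad t\in[0,T].
\end{equation}

\begin{ass}\label{A}
The dimension is $n=1$, the functions $H_{ij}$ and $h_{22}$ are continuous, $h_{22}<0$ on $[0,T]$, and \eqref{mon} holds.
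\end{ass}

The problem was posed by Peng \cite{P}. His one-dimensional theory uses the further condition
\begin{equation}\label{peng}
\gamma(t):=H_{23}(t)+H_{33}(t)H_{13}(t)=0,\qquad t\in[0,T].
\end{equation}
For constant coefficients satisfying \eqref{peng}, he showed that $\Eig(B)$ is a sequence $\lambda_m\to\infty$ of simple eigenvalues. Jing and Wang proved in \cite{JW1} that $\lambda_m$ has order $m^2$. In \cite{JW} they obtained a sequence of eigenvalues of this order under Assumption \ref{A} and \eqref{peng}, and announced similar results for Poisson noise. Systems with an additional Poisson process or Markov chain are treated by Wang and Wu \cite{WW} and by Chen, Hu and Wu \cite{CHW}.

In these works the eigenvalues are read off from a Riccati equation. The Riccati equation of \eqref{sys} depends on $M$ only through $\langle M\rangle_t=t$. One therefore expects all noises to have the same eigenvalues, at least if they have the PRP. Our first result says that, for Lipschitz coefficients, this is true exactly when \eqref{peng} holds.

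\begin{thm}\label{T1}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item[(i)] If \eqref{peng} holds, then $\Eig(M)=\Eig(B)$ for every noise $M$. When $\F_0$ is trivial, the multiplicities agree as well.
\item[(ii)] Suppose that $H_{33}$ and $\gamma$ are Lipschitz and $\gamma\not\equiv0$. Then there is $\Lambda$ with $\Eig(B)\cap(\Lambda,\infty)=\emptyset$ and the following property. For every countable $S\subset(\Lambda,\infty)$ and every $\delta>0$, there is a noise $M$ for which each point of $S$ is an eigenvalue of infinite multiplicity. This noise generates its filtration, has the PRP, and coincides on $[0,T]$ with a Brownian motion with probability at least $1-\delta$. If $\gamma(T)\ne0$, one can arrange that $\Eig(M)=\Eig(B)\cup S$.
\end{enumerate}
\end{thm}

By (i), the sequence of \cite{JW} and its growth estimates carry over to every noise, including the compensated Poisson process. By (ii), once \eqref{peng} is dropped, no growth law can hold for all noises with the PRP. For instance, if the coefficients are constant and $\gamma\neq0$, the eigenvalues above $\Lambda$ can be made exactly the numbers $e^m$, or the numbers $\log m$, or the rationals, in that half-line.

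The second result lists all possible sets of eigenvalues, and gives a lower bound on the irregularity of a noise that creates a new one. It involves a set $\cS\subset\R\setminus\Eig(B)$ of \emph{singular parameters} and an equivalence relation on $\cS$. Both are defined in Section \ref{S3} by a deterministic equation.

\begin{thm}\label{T2}
Let Assumption \ref{A} hold. As $M$ ranges over all noises, $\Eig(M)$ ranges exactly over the sets $\Eig(B)\cup S$, where $S$ is a union of at most countably many equivalence classes in $\cS$. If $M$ has almost surely finitely many jumps, then $\Eig(M)=\Eig(B)$, whatever the filtration.
\end{thm}

In particular, in dimension one all Brownian motions in all filtrations give the same eigenvalues. This fails in dimension two. Identify $\R^2$ with $\mathbb C$, fix $0<\kappa<1$, and consider
\begin{equation}\label{sys2}
\left\{
\begin{aligned}
&\mathrm dx_t=[(\lambda-1)y_t-i\kappa z_t]\dd t+[i\kappa y_t-z_t]\dd M_t,\\
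&-\mathrm dy_t=x_t\dd t-z_t\dd M_t,\qquad x_0=0,\quad y_T=0.
\end{aligned}
\right.
\end{equation}
This is \eqref{sys} with $n=2$ and a constant symmetric $H$, and \eqref{mon} holds with $\beta=1-\kappa$. At $\kappa=0$ it would be two copies of a system covered by \cite{P}.

\begin{thm}\label{T3}
There are numbers $\lambda_1<\lambda_*$, given by \eqref{thresholds}, such that system \eqref{sys2} has $\Eig(B)=\{\lambda_1\}$. For every countable $S\subset(\lambda_*,\infty)$ there is a predictable process $\varepsilon$ with values $\pm1$ such that the Brownian motion $M=\int\varepsilon\dd B$, in the filtration of $B$, has $\Eig(M)=\{\lambda_1\}\cup S$.
\end{thm}

All three theorems come from one mechanism. Every eigenfunction is a deterministic vector multiplied by a scalar process $Y$. Outside a degenerate case, $\mathrm dY=\theta Y_-\dd M$ for a deterministic function $\theta$. Without \eqref{peng}, $\theta^2$ can fail to be integrable at some time $\tau$. Whether a nonzero solution can start from $Y_\tau=0$ then depends on the noise and its filtration, and not only on $\langle M\rangle$.

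The probabilistic building blocks are known. In Section \ref{S6} we use a time change of the parabolic martingale, whose modulus is $\sqrt t$; see Protter and Sharpe \cite{PS} and \'Emery \cite{E1}. That a normal martingale can have the PRP without the chaotic representation property is due to \'Emery \cite{E2}, and our examples exploit this gap. In Section \ref{S7} we use circular Brownian motion and the coupling idea of \'Emery and Schachermayer \cite{ES}, which came from their study of Tsirelson's equation \cite{Ts}. Cox and Robinson \cite{CR} use circular Brownian motion to obtain planar SDEs, started at the origin, with no strong solution. What we add is that these objects arise from nonsingular linear boundary value problems, and that they lead to an exact description of the eigenvalues.

Section \ref{S2} collects preliminary lemmata, and Section \ref{S3} introduces the deterministic equation. Section \ref{S4} finds the eigenvalues for an arbitrary noise. Section \ref{S5} shows when $\cS$ contains a half-line. Theorems \ref{T1} and \ref{T2} are completed in Section \ref{S6}. Section \ref{S7} proves Theorem \ref{T3} and applies it to uniqueness for Forward-Backward SDEs. The Appendix contains one postponed proof and an example concerning multiplicities.

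\section{Preliminaries}\label{S2}

\subsection{Exponential martingales that start from zero}

For a real $\theta\in L^2(a,T)$, let $\cE_{a,t}(\theta)$ be the solution of
\begin{equation}\label{exp}
\mathrm dY_t=\theta(t)Y_{t-}\dd M_t
\end{equation}
with $Y_a=1$. It is a square-integrable martingale, and every solution on $[a,T]$ equals $Y_a\cE_{a,t}(\theta)$. If $Y,\tilde Y$ are square-integrable solutions for $\theta,\tilde\theta$, then $\mathrm d\langle Y,\tilde Y\rangle=\theta\tilde\theta Y\tilde Y\dd t$. Hence
\begin{equation}\label{prod}
Y_t\tilde Y_t\exp\Big(\int_t^T\theta\tilde\theta\dd s\Big)\quad\text{is a martingale.}
\end{equation}

Let $0\le\tau<T$, let $\theta$ be a real Borel function on $(\tau,T]$, and put $\Theta(t)=\int_t^T\theta^2\dd s$. We call $(\tau,\theta)$ a \emph{singular pair} if $\Theta$ is finite on $(\tau,T]$ and $\Theta(\tau+)=\infty$. Two singular pairs $(\tau,\theta)$ and $(\tilde\tau,\tilde\theta)$ are \emph{equivalent} if $\tau=\tilde\tau$ and $\theta-\tilde\theta\in L^2(\tau,T)$.

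An \emph{emerging solution} for $(\tau,\theta)$ is a nonzero square-integrable martingale $(Y_t)_{\tau<t\le T}$ that solves \eqref{exp} on $[a,T]$ for all $a>\tau$. It satisfies
\begin{equation}\label{decay}
\E Y_t^2=e^{-\Theta(t)}\E Y_T^2,\qquad \E[Y_t\mid\F_\tau]=0.
\end{equation}
The first identity follows from \eqref{prod}. The second holds because $Y_a\to0$ in $L^2$ as $a\downarrow\tau$.

\begin{lem}\label{jumps}
Let $Y$ be a real emerging solution for $(\tau,\theta)$. With positive probability there are jump times $t_k\downarrow\tau$ of $M$ at which $Y$ changes sign, and $\theta(t_k)\Delta M_{t_k}\to-2$.
\end{lem}

\begin{proof}
By \eqref{prod}, $N_t=e^{\Theta(t)}Y_t^2$ is a martingale on $(\tau,T]$. As $t\downarrow\tau$ it converges almost surely and in $L^1$ to some $N_\tau$, and $\E N_\tau=\E Y_T^2>0$.

Let $G^\pm$ be the event that $N_\tau>0$ and $\pm Y>0$ on some interval $(\tau,\tau+\epsilon)$. It belongs to $\F_{\tau+}=\F_\tau$. The family $e^{\Theta(t)/2}Y_t$ is bounded in $L^2$, so \eqref{decay} gives
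\[
0=\E\big[\one_{G^\pm}e^{\Theta(t)/2}Y_t\big]\longrightarrow\pm\E\big[\one_{G^\pm}\sqrt{N_\tau}\big],\qquad t\downarrow\tau .
\]
Both events are therefore null. On $\{N_\tau>0\}$, neither $Y_t$ nor $Y_{t-}$ vanishes near $\tau$, while $Y$ takes both signs arbitrarily close to $\tau$. Thus it changes sign by jumps at times $t_k\downarrow\tau$, and
\[
1+\theta(t_k)\Delta M_{t_k}=Y_{t_k}/Y_{t_k-}=-\sqrt{N_{t_k}/N_{t_k-}}\longrightarrow-1.\qedhere
\]
\end{proof}

The next lemma is proved in Appendix \ref{App1}.

\begin{lem}\label{equiv}
For a given noise, if a singular pair has an emerging solution, then so does every equivalent pair.
\end{lem}

\subsection{Second moments of eigenfunctions}

Put $X=(x,y)$ and write \eqref{sys} as $\mathrm dX=b_\lambda(X,z)\dd t+g(X_-,z)\dd M$, where
\begin{align*}
b_\lambda(X,z)&=\big(H_{21}x+(H_{22}-\lambda h_{22})y+H_{23}z,\ -H_{11}x-H_{12}y-H_{13}z\big),\\
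g(X,z)&=\big(H_{31}x+H_{32}y+H_{33}z,\ z\big).
\end{align*}
For $n=1$, let $\omega(X,\tilde X)=x\tilde y-y\tilde x$. The symmetry of $H$ gives
\begin{equation}\label{symp}
\omega\big(b_\lambda(X,z),\tilde X\big)+\omega\big(X,b_{\tilde\lambda}(\tilde X,\tilde z)\big)+\omega\big(g(X,z),g(\tilde X,\tilde z)\big)=(\tilde\lambda-\lambda)h_{22}\,y\tilde y.
\end{equation}

\begin{lem}\label{moments}
Let $M$ be any noise and let the coefficients be bounded.
\begin{enumerate}
\item[(a)] For a nonzero solution, the set $I=\{t:\E|X_t|^2>0\}$ is either $[0,T]$ or $(\tau,T]$ with $0\le\tau<T$.
\item[(b)] If $n=1$, the matrix $\Sigma(t)=\E[X_tX_t^\top]$ of any solution has $\det\Sigma\equiv0$.
\item[(c)] Under Assumption \ref{A}, $\Eig(M)$ is at most countable.
\end{enumerate}
\end{lem}

\begin{proof}
Abbreviate the drift and diffusion coefficients to $b$ and $g$. The matrix $\Sigma$ is absolutely continuous, with $\Sigma'=\E[bX^\top+Xb^\top+gg^\top]$.

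(a) Since $|g|\ge|z|$ and $|b|\le C(|X|+|z|)$, we have $(\E|X|^2)'\ge-C'\E|X|^2$. So the continuous function $e^{C't}\E|X_t|^2$ is nondecreasing. It is not identically zero, because $X\equiv0$ forces $z=0$.

(b) Let $(\tilde X,\tilde z)$ be an independent copy of $(X,z)$. Then $2\det\Sigma=\E\,\omega(X,\tilde X)^2$. Differentiating and using \eqref{symp} with $\tilde\lambda=\lambda$, we obtain
\begin{align*}
(\det\Sigma)'&=\E\big[\omega(X,\tilde X)\big(\omega(b,\tilde X)+\omega(X,\tilde b)\big)+\omega(g,\tilde X)^2\big]\\
&=\E\big[\omega(g,\tilde X)^2-\omega(X,\tilde X)\,\omega(g,\tilde g)\big].
\end{align*}
At a time where $\det\Sigma>0$, write $\Sigma^{-1/2}X=(e_1,e_2)$, $\Sigma^{-1/2}g=(g_1,g_2)$ and $c_{jk}=\E[e_jg_k]$. The variables $e_1,e_2$ are orthonormal, so Bessel's inequality yields
\[
\frac{(\det\Sigma)'}{\det\Sigma}=\E g_1^2+\E g_2^2-2(c_{11}c_{22}-c_{12}c_{21})\ge(c_{11}-c_{22})^2+(c_{12}+c_{21})^2\ge0.
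\]
On the zero set of $\det\Sigma$ the derivative vanishes almost everywhere. Hence $\det\Sigma$ is nonnegative and nondecreasing. It is zero at $T$ because $y_T=0$.

(c) Take eigenfunctions for $\lambda\ne\tilde\lambda$. The process $\omega(X,\tilde X)$ vanishes at $0$ and at $T$, so It\^o's formula and \eqref{symp} give $\E\int_0^Th_{22}y\tilde y\dd t=0$. An eigenfunction has $y\not\equiv0$, since otherwise $z=0$ and $H_{11}x=0$, while $H_{11}\ge\beta$. The claim follows from separability.
\end{proof}

\section{Formulation}\label{S3}

Assumption \ref{A} is in force from here to the end of Section \ref{S6}. We write the Riccati equation of \cite{P,JW} and its dual as one equation in homogeneous coordinates.

Let $I\subset[0,T]$ be an interval $[a,T]$ or $(a,T]$. A \emph{profile} for $\lambda$ on $I$ consists of a locally absolutely continuous $\phi=(\xi,\eta):I\to\R^2$ and a function $\theta\in L^2_{\rm loc}(I)$ such that, almost everywhere,
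\begin{equation}\label{profile}
\phi'=b_\lambda(\phi,\theta\eta),\qquad g(\phi,\theta\eta)=\theta\phi,\qquad\phi(T)=(1,0).
\end{equation}
For given $\theta$ the first equation is linear, so $\phi$ never vanishes. The second equation is equivalent to
\begin{equation}\label{alg}
(\theta-H_{13})(\xi-H_{33}\eta)=\gamma\eta.
\end{equation}
We call $\{t\in I:\xi=H_{33}\eta\}$ the \emph{contact set}.

\begin{lem}\label{unique}
On their common interval, two profiles for the same $\lambda$ have parallel vectors $\phi$, and hence the same contact set. If this set is null, they coincide there.
\end{lem}

\begin{proof}
By \eqref{symp}, $\omega(\phi,\tilde\phi)'=-\theta\tilde\theta\,\omega(\phi,\tilde\phi)$. The terminal value is zero, so $\omega(\phi,\tilde\phi)\equiv0$. Off the contact set, \eqref{alg} gives $\theta=\tilde\theta$. Finally, $\theta$ determines $\phi$.
\end{proof}

We define three sets of real parameters, all independent of the noise.
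\begin{itemize}
\item $\lambda\in\cP_1$ if there is a profile on $[0,T]$ with $\xi(0)=0$.
\item $\lambda\in\cP_2$ if some profile has a contact set of positive measure.
\item $\lambda\in\cS$ if $\lambda\notin\cP_1\cup\cP_2$ and there is a profile on some $(\tau,T]$ with $\int_\tau^T\theta^2\dd t=\infty$.
\end{itemize}
By Lemma \ref{unique}, each $\lambda\in\cS$ determines its singular pair $(\tau_\lambda,\theta_\lambda)$. Two points of $\cS$ are called \emph{equivalent} if their pairs are equivalent.

\section{The eigenvalues for an arbitrary noise}\label{S4}

\begin{thm}\label{reduction}
For every noise,
\[
\Eig(M)=\cP_1\cup\cP_2\cup\{\lambda\in\cS:(\tau_\lambda,\theta_\lambda)\text{ has an emerging solution}\}.
\]
The points of $\cP_2$ have infinite multiplicity. If $\F_0$ is trivial, the points of $\cP_1\setminus\cP_2$ are simple. For $\lambda\in\cS$, eigenfunctions correspond linearly and bijectively to emerging solutions.
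\end{thm}

\begin{proof}
\textbf{Step 1. Construction of eigenfunctions.}
If $(\phi,\theta)$ is a profile and $Y$ solves \eqref{exp}, then
\begin{equation}\label{ansatz}
X=\phi Y,\qquad z=\theta\eta Y_-
\end{equation}
solves the two differential equations of \eqref{sys}, with $y_T=0$. For $\lambda\in\cP_1$, the choice $Y_t=\cE_{0,t}(\theta)$ gives an eigenfunction.

Let $\lambda\in\cP_2$. Take a profile on some $[a,T]$ whose contact set $K$ has positive measure. On $K$ we have $\eta\ne0$, so $\gamma=0$ almost everywhere on $K$ by \eqref{alg}. Hence $b_\lambda(0,\eta)=-H_{13}\phi$ and $g(0,\eta)=\phi$ there. For a deterministic $v\in L^2(K)$, extended by zero, solve
\[
\mathrm dY=-H_{13}v\dd t+(\theta Y_-+v)\dd M,\qquad Y_a=0 .
\]
Then $X=\phi Y$ and $z=\eta(\theta Y_-+v)$, extended by zero to $[0,a]$, solve \eqref{sys}. The map $v\mapsto X$ is linear and injective, so the multiplicity is infinite.

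Let $\lambda\in\cS$ and let $Y$ be an emerging solution. Gronwall's inequality gives
\[
|\phi(t)|\le\exp\Big(C\int_t^T(1+|\theta|)\dd s\Big)\le C'e^{\Theta(t)/4}.
\]
By \eqref{decay}, the processes \eqref{ansatz} satisfy
\begin{equation}\label{energy}
\E|X_t|^2\le C''e^{-\Theta(t)/2},\qquad
\E\int_\tau^Tz_t^2\dd t\le C''\int_\tau^T\theta^2e^{-\Theta/2}\dd t=2C''.
\end{equation}
We may thus let $a\downarrow\tau$ in the integral equation on $[a,t]$. Extended by zero to $[0,\tau]$, the pair $(X,z)$ is an eigenfunction.

\textbf{Step 2. Every eigenfunction has a profile.}
Let $(X,z)$ be an eigenfunction, and take $I$ and $\Sigma$ from Lemma \ref{moments}. On $I$, the matrix $\Sigma/\operatorname{tr}\Sigma$ is a locally absolutely continuous projection of rank one. So it equals $\psi\psi^\top$, where $\psi=(\psi_1,\psi_2)$ is a locally absolutely continuous unit vector with $\psi(T)=(1,0)$. Consequently $X=\psi u$ with $u=\langle\psi,X\rangle$.

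Write $\mathrm du=\alpha\dd t+\zeta\dd M$, where $\alpha=\langle\psi,b\rangle$ and $\zeta=\langle\psi,g\rangle$. Comparing the two semimartingale decompositions of $X$ gives, almost everywhere,
\[
b_\lambda(X,z)=\psi'u+\psi\alpha,\qquad g(X,z)=\psi\zeta .
\]
In particular $z=\psi_2\zeta$. Put $\theta=\E[u\zeta]/\E u^2$ and $\rho=\E[u\alpha]/\E u^2$; both lie in $L^2_{\rm loc}(I)$. Multiplying the two identities by $u/\E u^2$ and taking expectations, we get
\[
b_\lambda(\psi,\theta\psi_2)=\psi'+\rho\psi,\qquad g(\psi,\theta\psi_2)=\theta\psi .
\]
Therefore $\phi(t)=\psi(t)\exp(-\int_t^T\rho\dd s)$ and $\theta$ form a profile on $I$, and $X=\phi Y$ for a scalar process $Y$.

\textbf{Step 3. There are no other eigenvalues.}
Suppose that $\lambda\notin\cP_2$. Both $g(X,z)$ and $g(X,\theta y)=\theta X$ are parallel to $\phi$. So is their difference $(z-\theta y)(H_{33},1)$. The contact set is null, hence $z=\theta y$ almost everywhere. It follows that $Y$ solves \eqref{exp} on $I$.

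If $I=[0,T]$, then $Y_0$ is not almost surely zero, and $x_0=0$ gives $\xi(0)=0$. Thus $\lambda\in\cP_1$ and $X_t=\phi(t)Y_0\cE_{0,t}(\theta)$.

If $I=(\tau,T]$, then $\theta\notin L^2(\tau,T)$. Otherwise $|\phi|$ and $\E Y^2$ would be bounded away from zero, contrary to $\E|X_\tau|^2=0$. By Lemma \ref{unique} there is no profile on $[0,T]$. So $\lambda\in\cS$, and $Y$ is an emerging solution. These two descriptions also prove the remaining claims about eigenspaces.
\end{proof}

\begin{cor}\label{rigid}
If $M$ has almost surely finitely many jumps, then $\Eig(M)=\cP_1\cup\cP_2$. In particular, $\Eig(B)=\cP_1\cup\cP_2$.
\end{cor}

\begin{proof}
By Lemma \ref{jumps}, there are no emerging solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
When $\gamma\equiv0$, the choice $\theta=H_{13}$ gives a profile on $[0,T]$ for every $\lambda$. Lemma \ref{unique} then shows that $\cS=\emptyset$, and Theorem \ref{reduction} applies.
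\end{proof}

\begin{rem}
Under \eqref{peng}, $\cP_1$ is the set of eigenvalues of the Sturm--Liouville problem
\[
\xi'=H_{21}\xi+(H_{22}-H_{33}H_{13}^2-\lambda h_{22})\eta,\quad-\eta'=H_{11}\xi+(H_{12}+H_{13}^2)\eta,\quad\xi(0)=\eta(T)=0.
\]
It contains the sequence constructed in \cite{JW}. The set $\cP_2$ does not appear in that paper, but it can be nonempty; see Appendix \ref{App2}.
\end{rem}

\section{A sufficient condition for a half-line of singular parameters}\label{S5}

\begin{prop}\label{halfline}
Suppose that $H_{33}$ and $\gamma$ are Lipschitz and $\gamma\not\equiv0$. There is $\Lambda$ such that every $\lambda>\Lambda$ belongs to $\cS$ and has $\tau_\lambda>0$. If $\gamma(T)\ne0$, then $\Lambda$ can be chosen so that no $\lambda>\Lambda$ is equivalent to another point of $\cS$.
\end{prop}

\begin{proof}
Describe the direction of $\phi$ by $r=\xi/\eta-H_{33}$ or by $\ell=1/r$. Off the contact set, \eqref{profile} becomes
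\begin{equation}\label{ric}
\theta=H_{13}+\gamma\ell,\qquad r'=f(t,r)+\frac{\gamma^2}{r},\qquad-\ell'=\ell^2f(t,1/\ell)+\gamma^2\ell^3,
\end{equation}
where
\[
f(t,r)=H_{11}(r+H_{33})^2+2H_{21}(r+H_{33})+H_{13}^2r+2H_{13}\gamma+H_{22}-H_{33}'-\lambda h_{22}.
\]
Here $\ell^2f(t,1/\ell)$ is a quadratic polynomial in $\ell$ with constant term $H_{11}$. Conversely, suppose that a continuous path of directions solves \eqref{ric} piecewise, with $\ell(T)=0$ and $\theta\in L^2_{\rm loc}$. Solving the linear equation in \eqref{profile} with this $\theta$ gives a profile with these directions.

Let $L$ be the Lipschitz constant of $\gamma$. There is $c>0$ such that, for all large $\lambda$,
\begin{equation}\label{flow}
f(t,r)\ge c(r^2+\lambda)+\|\gamma\|_\infty\quad\text{for all $r$ and almost all $t$},\qquad c\lambda>L.
\end{equation}

\textbf{Step 1. Construction of the profile.}
We move to the left from $T$, alternating two phases for as long as $t\ge0$.

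The first phase starts with $\ell=0$. By \eqref{flow}, $\ell$ becomes positive and increases as $t$ decreases. The phase ends at a time $s$ where $\ell\to+\infty$, that is, $r\to0$. If $\int_s^T\theta^2\dd t=\infty$, we stop. Otherwise $\gamma\ell$ is square integrable near $s$, and so is $r'$. Then $r(t)^2\le C(t-s)$, which gives $(\gamma\ell)^2\ge\gamma^2/(C(t-s))$. Hence, if we have not stopped, $\gamma(s)=0$.

The second phase starts at this $s$. We solve, for $t\le s$,
\[
r'=f(t,r)-\frac{\gamma^2}{\max(|r|,|\gamma|)},\qquad r(s)=0,
\]
with $0/0=0$. The last term is $1$-Lipschitz in $r$ and is bounded by $|\gamma|$. So a solution exists, and $r(t)\le-c\lambda(s-t)<-|\gamma(t)|$ for $t<s$. The truncation is therefore inactive: $r$ solves \eqref{ric}, with $|\gamma\ell|\le1$. The phase ends when $r\to-\infty$, that is, $\ell\to0$, and the first phase starts again.

In the second phase $r'\le C_\lambda(1+r^2)$, so the duration of a complete second phase is bounded below. Hence there are finitely many phases. In both phases $r'\ge c(r^2+\lambda)$, so each lasts at most $\pi/(2c\sqrt\lambda)$. Thus any interval of length greater than $\pi/(c\sqrt\lambda)$ that the construction crosses contains a zero of $\gamma$.

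Fix a closed interval $J\subset(0,T)$ of positive length on which $\gamma\ne0$. For large $\lambda$ the construction cannot cross $J$, so it stops at some $s\ge\min J>0$. The resulting profile has a finite contact set and $\int_s^T\theta^2\dd t=\infty$. By Lemma \ref{unique}, every profile is a restriction of this one. So $\lambda\in\cS$ and $\tau_\lambda=s$.

\textbf{Step 2. The case $\gamma(T)\ne0$.}
For large $\lambda$ the construction now stops at the end of the very first phase. Fix such a $\lambda$ and any real $\mu<\lambda$. Comparison in the equation for $\ell$ gives $0<\ell_\mu<\ell_\lambda$ on $(\tau_\lambda,T)$. The positive function $d=r_\mu-r_\lambda$ satisfies $d'\le Cd$ near $\tau_\lambda$, because $f$ increases with the parameter and $\gamma^2(\ell_\mu-\ell_\lambda)\le0$. Hence $d$, and with it $r_\mu$, stays away from zero as $t\downarrow\tau_\lambda$.

The profile for $\mu$ thus has bounded $\theta$ on $(\tau_\lambda,T]$. If $\mu\in\cS$, this gives $\tau_\mu<\tau_\lambda$. Applying this to the larger of two given parameters proves the last assertion.
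\end{proof}

\begin{rem}
For merely continuous coefficients we do not decide whether $\gamma\not\equiv0$ implies $\cS\ne\emptyset$. Theorem \ref{T2} does not need this.
\end{rem}

\section{Noises with prescribed eigenvalues}\label{S6}

\subsection{One singular pair}

Lemma \ref{jumps} suggests jumps of size $-2/\theta$ that accumulate at $\tau$, each reversing the sign of $Y$. The times of these jumps do not determine the sign. We add a second family of jumps that reveals it.

\begin{lem}\label{one}
Let $(\tau,\theta)$ be a singular pair. There is a noise that equals $B$ on $[0,\tau]$, has finitely many jumps in $[a,T]$ for each $a>\tau$, generates its filtration, and has the PRP. For this noise, a singular pair has an emerging solution if and only if it is equivalent to $(\tau,\theta)$.
\end{lem}

\begin{proof}
\textbf{Step 1. The noise.}
Choose a Borel set $R\subset(\tau,T]$ containing $\{\theta=0\}$, such that $\int_R\theta^2\dd t<\infty$ and $|R\cap(\tau,t)|>0$ for every $t>\tau$. Put $Q=(\tau,T]\setminus R$ and
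\[
q(t)=\theta(t)^2/4\quad\text{on }Q,\qquad q(t)=1/|R\cap(\tau,t)|\quad\text{on }R.
\]
Let $\Pi$ be a Poisson point process on $(\tau,T]$ with intensity $q$. It is finite on each $[a,T]$ with $a>\tau$. Both $\Pi\cap Q$ and $\Pi\cap R$ accumulate at $\tau$, since $q$ has infinite integral over each of the two sets. Let $U_T$ be a uniform random sign, with $B,\Pi,U_T$ independent, and set
\[
U_t=U_T(-1)^{\#(\Pi\cap Q\cap(t,T])},\qquad\tau<t\le T.
\]
Let $\F_t$ be the completed $\sigma$-field generated by $B$ up to time $t\wedge\tau$ and by $U$ and $\Pi$ on $(\tau,t]$. Each $U_a$ is a uniform sign independent of $(B,\Pi)$. It follows that $\Pi\cap(a,T]$ is independent of $\F_a$. Define
\[
M_t=B_{t\wedge\tau}+\int_{(\tau,t]}\frac{\varsigma_s}{\sqrt{q(s)}}\big(\Pi(\mathrm ds)-q(s)\dd s\big),\qquad
\varsigma_s=\begin{cases}-\operatorname{sgn}\theta(s),&s\in Q,\\U_{s-},&s\in R.\end{cases}
\]
The integral converges in $L^2$, and $\langle M\rangle_t=t$. The jump times of $M$ are the points of $\Pi$. The signs of the jumps in $R$ give the value of $U$ at times arbitrarily close to $\tau$, and the jumps in $Q$ give its later changes. So $M$ generates $\mathbb F$.

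\textbf{Step 2. An emerging solution.}
On $Q$ we have $\theta\dd M=-2\Pi(\mathrm dt)+\frac12\theta^2\dd t$. Therefore
\[
V_t:=U_t\exp\Big(-\frac12\int_t^T\theta^2\one_Q\dd s\Big)=\int_\tau^t\theta\one_QV_{s-}\dd M_s .
\]
The processes $V$ and $\cE_{\tau,\cdot}(\theta\one_R)$ have zero quadratic covariation, and $V$ is bounded with $|V_T|=1$. Their product is an emerging solution for $(\tau,\theta)$. It is independent of $B$.

\textbf{Step 3. The PRP.}
For $a>\tau$ put $\G^a=\F_\tau\vee\sigma(U_a,\Pi\cap(a,T])$. As $a\downarrow\tau$, these $\sigma$-fields increase and generate $\F_T$. Let $\zeta\in L^2(\G^a)$. By martingale representation for the Poisson process on $[a,T]$, the difference $\zeta-\E[\zeta\mid\F_a]$ is an integral against $M$. Moreover, $\E[\zeta\mid\F_a]$ is measurable for $\F_\tau\vee\sigma(U_a)$, so
\[
\E[\zeta\mid\F_a]=\zeta_0+\zeta_1V_a,\qquad\zeta_0,\zeta_1\in L^2(\F_\tau).
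\]
The first term is a constant plus a Brownian integral over $[0,\tau]$. The second is an integral against $M$ by Step 2. The PRP follows by density. It implies that $t\mapsto\E[\zeta\mid\F_t]$ is continuous in $L^2$ for every $\zeta\in L^2(\F_T)$, so $\mathbb F$ is right-continuous.

\textbf{Step 4. Other pairs.}
Equivalent pairs are covered by Lemma \ref{equiv}. Pairs with $\tilde\tau\ne\tau$ are excluded by Lemma \ref{jumps}. Suppose that $\tilde Y$ is an emerging solution for $(\tau,\tilde\theta)$, where $\tilde\theta-\theta\notin L^2(\tau,T)$. By \eqref{prod} and \eqref{decay}, the martingale $\tilde Y_tV_t\exp(\int_t^T\tilde\theta\theta\one_Q\dd s)$ has $L^1$ norm at most
\[
\|\tilde Y_T\|_{L^2}\exp\Big(-\frac12\int_t^T(\tilde\theta-\theta\one_Q)^2\dd s\Big).
\]
This tends to zero as $t\downarrow\tau$. Hence $\E[\tilde Y_aU_a\mid\F_\tau]=0$ for all $a>\tau$, and
\[
\E[\tilde Y_a\mid\G^a]=\E[\tilde Y_a\mid\F_\tau]+U_a\E[\tilde Y_aU_a\mid\F_\tau]=0.
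\]
Now $\tilde Y_T=\tilde Y_a\cE_{a,T}(\tilde\theta)$, and the last factor is $\G^a$-measurable. Thus $\E[\tilde Y_T\mid\G^a]=0$. Letting $a\downarrow\tau$ gives $\tilde Y_T=0$, a contradiction.
\end{proof}

\subsection{Countably many singular pairs}\label{gluing}

Let $(\tau_j,\theta_j)_{j\ge1}$ be a finite or infinite sequence of singular pairs with all $\tau_j>0$, and let $\delta>0$. Choose disjoint nonempty open intervals $I_j\subset(0,\tau_j)$, and let $A_j$ be the event that $B$ first reaches $1$ during $I_j$. These events are disjoint and have positive probability. By placing the intervals close to $0$, we make their total probability less than $\delta$.

Let $A_0$ be the complement of their union. Define a stopping time by $\varrho=\tau_j$ on $A_j$ for $j\ge1$, and $\varrho=T$ on $A_0$. Given processes $M^j$ equal to $B$ on $[0,\tau_j]$, put
\begin{equation}\label{glue}
M=\one_{A_0}B+\sum_{j\ge1}\one_{A_j}M^j .
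\end{equation}

\begin{prop}\label{many}
Let $M^j$ be the noises of Lemma \ref{one} for $(\tau_j,\theta_j)$, built from one $B$ and otherwise independently. Then \eqref{glue}, in its natural filtration, is a noise with the PRP. A singular pair has an emerging solution if and only if it is equivalent to some $(\tau_j,\theta_j)$. Each $(\tau_j,\theta_j)$ has infinitely many linearly independent emerging solutions.
\end{prop}

\begin{proof}
In the filtration generated by $B$ and all the $M^j$,
\[
\mathrm dM=\one_{[0,\varrho]}\dd B+\sum_{j\ge1}\one_{A_j}\one_{(\tau_j,T]}\dd M^j .
\]
So $M$ and $M_t^2-t$ are martingales, and they remain so in the natural filtration $\mathbb F$ of $M$. The processes $M$ and $B$ first reach $1$ at the same time. Hence $A_j\in\F_{\tau_j}$, and $\varrho$ is an $\mathbb F$-stopping time. From time $\tau_j$ on, the filtrations of $M$ and $M^j$ have the same trace on $A_j$, and their stochastic integrals agree on $A_j$.

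Let $\zeta\in L^2(\F_T)$. For $j\ge1$, the PRP of $M^j$ writes $\one_{A_j}\zeta$ as an integral against $M$ over $(\tau_j,T]$, plus a variable determined by $B$ up to time $\varrho$. The variable $\one_{A_0}\zeta$ is itself determined by $B$ up to time $\varrho$. Every such variable is a constant plus a Brownian integral over $[0,\varrho]$, where $M=B$. Summing over $j$ in $L^2$ proves the PRP.

Let $Y^j$ be the emerging solution from Step 2 of Lemma \ref{one}. For every nonzero bounded $\F_{\tau_j}$-measurable $\zeta$ vanishing off $A_j$, the process $\zeta Y^j$ is an emerging solution for $M$. These solutions span an infinite-dimensional space. Equivalent pairs are covered by Lemma \ref{equiv}.

Conversely, let $Y$ be an emerging solution for a pair $(\tau,\theta)$. On the event $\{\varrho\ne\tau\}\in\F_\tau$, the jumps of $M$ do not accumulate at $\tau$. Lemma \ref{jumps}, applied to $\one_{\{\varrho\ne\tau\}}Y$, shows that $Y$ vanishes on this event. So $\one_{A_j}Y\ne0$ for some $j$ with $\tau_j=\tau$. This process is an emerging solution for $M^j$, and Lemma \ref{one} gives the equivalence.
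\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Take $\Lambda$ from Proposition \ref{halfline}. By Corollary \ref{rigid}, $\Eig(B)$ does not meet $(\Lambda,\infty)\subset\cS$. Apply Proposition \ref{many} to the pairs $(\tau_\lambda,\theta_\lambda)$, $\lambda\in S$. The resulting noise equals $B$ on $A_0$. By Theorem \ref{reduction}, $\Eig(M)$ is the union of $\Eig(B)$ and the classes of the points of $S$, and each point of $S$ has infinite multiplicity. If $\gamma(T)\ne0$, these classes are single points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
By Theorem \ref{reduction}, Corollary \ref{rigid} and Lemma \ref{equiv}, every $\Eig(M)$ is the union of $\Eig(B)$ and some classes in $\cS$. There are at most countably many of these by Lemma \ref{moments}(c).

Conversely, Lemma \ref{one} gives a noise that adds exactly one prescribed class; here $\tau=0$ is allowed. Given countably many classes, form the disjoint union of the corresponding probability spaces, with positive weights and with each component in $\F_0$. A solution on the union restricts to a solution on each component. A solution on one component extends by zero. So the set of eigenvalues is the union of those of the components. The last assertion is Corollary \ref{rigid}.
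\end{proof}

\section{Example in dimension two driven by a Brownian motion}\label{S7}

Throughout this section, $M$ is a Brownian motion of the filtration $\mathbb F$ generated by $B$.

\begin{proof}[Proof of Theorem \ref{T3}]
\textbf{Step 1. The deterministic equation.}
Consider the real equations
\[
\xi'=(\lambda-1+\kappa\theta)\eta,\qquad\eta'=-\xi,\qquad\theta=\frac{\kappa\eta}{\xi+\eta},\qquad(\xi,\eta)(T)=(1,0),
\]
solved to the left for as long as $\xi+\eta>0$. The ratio $p=\xi/\eta$ has $p(T-)=+\infty$ and
\[
p'=F_\lambda(p):=p^2+\lambda-1+\frac{\kappa^2}{1+p},\qquad\theta=\frac{\kappa}{1+p}.
\]
The function $F_\lambda$ is strictly convex on $(-1,\infty)$. Its minimum is attained at a point $p_c>0$ that does not depend on $\lambda$. Define $\lambda_c$ by $F_{\lambda_c}(p_c)=0$.

If $\lambda\le\lambda_c$, then $p>p_c$ on $[0,T)$. If $\lambda>\lambda_c$, then $T-t=\int_{p(t)}^\infty\mathrm dp/F_\lambda(p)$. Both integrals below decrease strictly from $\infty$ to $0$ as $\lambda$ runs over $(\lambda_c,\infty)$. We may therefore define $\lambda_1<\lambda_*$ by
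\begin{equation}\label{thresholds}
\int_0^\infty\frac{\mathrm dp}{F_{\lambda_1}(p)}=T,\qquad\int_{-1}^\infty\frac{\mathrm dp}{F_{\lambda_*}(p)}=T.
\end{equation}
For $\lambda<\lambda_*$ the solution exists on $[0,T]$, and $\xi(0)=0$ exactly when $\lambda=\lambda_1$. For $\lambda\ge\lambda_*$ it exists on $(\tau_\lambda,T]$, where
\[
\tau_\lambda=T-\int_{-1}^\infty\frac{\mathrm dp}{F_\lambda(p)},\qquad
\int_{\tau_\lambda}^T\theta^2\dd t=\int_{-1}^\infty\frac{\kappa^2\dd p}{(1+p)^2F_\lambda(p)}=\infty.
\]
The map $\lambda\mapsto\tau_\lambda$ is strictly increasing, and $\tau_{\lambda_*}=0$.

\textbf{Step 2. Reduction to one complex equation.}
Let $(x,y,z)$ solve \eqref{sys2}. On an interval $[a,T]$ where $(\xi,\eta)$ exists, put $D=\xi y-\eta x$. Then
\[
\mathrm dD=i\theta Z\dd t+Z\dd M,\qquad Z=(\xi+\eta)z-i\kappa\eta y,\qquad D_T=0.
\]
Since $(\E|D|^2)'\ge-\theta^2\E|D|^2$, we get $D=0$ and then $Z=0$. Thus $(x,y)=(\xi,\eta)Y$ and $z=i\theta y$, where
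\begin{equation}\label{cexp}
\mathrm dY=i\theta Y\dd M,\qquad\text{that is,}\qquad Y_t=Y_a\exp\Big(i\int_a^t\theta\dd M+\frac12\int_a^t\theta^2\dd s\Big).
\end{equation}
Conversely, these formulas solve the differential equations of \eqref{sys2}. So the only eigenvalue below $\lambda_*$ is $\lambda_1$.

A number $\lambda\ge\lambda_*$ is an eigenvalue if and only if \eqref{cexp} has a nonzero square-integrable solution on $(\tau_\lambda,T]$. Necessity follows from Lemma \ref{moments}(a). For sufficiency, such a solution satisfies \eqref{decay} with $|Y|^2$ in place of $Y^2$, so the estimate \eqref{energy} applies.

\textbf{Step 3. A criterion for absence.}
Write $\tau=\tau_\lambda$, and suppose that for some $t_1>\tau$,
\begin{equation}\label{local}
\F_{t_1}=\F_\tau\vee\sigma(M_t-M_\tau:\tau\le t\le t_1).
\end{equation}
We claim that every square-integrable solution of \eqref{cexp} on $(\tau,T]$ vanishes. Let $\G^a=\F_\tau\vee\sigma(M_t-M_a:a\le t\le t_1)$. The exponential in \eqref{cexp} at $t=t_1$ is $\G^a$-measurable, and $\E[Y_a\mid\G^a]=\E[Y_a\mid\F_\tau]=0$. Hence $\E[Y_{t_1}\mid\G^a]=0$. Letting $a\downarrow\tau$ gives $Y_{t_1}=0$, and so $Y\equiv0$.

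For $M=B$, condition \eqref{local} holds at every $\tau$. This proves $\Eig(B)=\{\lambda_1\}$.

\textbf{Step 4. One new eigenvalue.}
Fix $\lambda>\lambda_*$, with singular pair $(\tau,\theta)$. We use reflection coupling, following the idea of \cite{ES}. Choose $T=t_0>t_1>\cdots\downarrow\tau$ with $\int_{t_{k+1}}^{t_k}\theta^2\dd t=4^k$. Put
\[
W^k_t=\int_{t_{k+1}}^t\theta\dd B,\qquad t\in[t_{k+1},t_k],
\]
and let $\alpha_k\in[0,2\pi)$ be $W^k_{t_k}$ modulo $2\pi$. On $(t_{k+1},t_k]$, set $\varepsilon=-1$ up to the first time that $W^k$ reaches $\alpha_{k+1}/2$, and $\varepsilon=1$ afterwards. On $[0,\tau]$ set $\varepsilon=1$. This process is predictable, and $M=\int\varepsilon\dd B$ is a Brownian motion by L\'evy's theorem. If the level is reached by time $t_k$, then
\begin{equation}\label{match}
\alpha_{k+1}+\int_{t_{k+1}}^{t_k}\theta\dd M=W^k_{t_k}\equiv\alpha_k\pmod{2\pi}.
\end{equation}
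The probability that it is not reached is at most $\mathbb P(\sup W^k<\pi)\le\sqrt{2\pi}\,2^{-k}$. By the Borel--Cantelli lemma, \eqref{match} almost surely holds for all large $k$. Consequently the sequence in
\[
Y_t=\lim_{k\to\infty}\exp\Big(i\alpha_k+i\int_{t_k}^t\theta\dd M-\frac12\Theta(t)\Big),\qquad\tau<t\le T,
\]
is eventually constant. The limit is adapted, solves \eqref{cexp}, and has $|Y_T|=1$. So $\lambda\in\Eig(M)$.

For this $M$, condition \eqref{local} holds at every time $\tilde\tau\in[0,T)$ other than $\tau$. This is clear for $\tilde\tau<\tau$. Let $\tilde\tau\in[t_{k+1},t_k)$. The switching time in this interval is the first time that $\int_{t_{k+1}}^t\theta\dd M$ reaches $-\alpha_{k+1}/2$. Hence $\varepsilon$, and then $B$, are determined up to time $t_k$ by $\F_{\tilde\tau}$ and the increments of $M$ on $[\tilde\tau,t_k]$.

\textbf{Step 5. Countably many new eigenvalues.}
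Enumerate $S$, and let $\tau_j$, $M^j$, $Y^j$ be given by Step 4 for its $j$th point. Define $M$ by \eqref{glue}. It is again of the form $\int\varepsilon\dd B$ with predictable signs. The processes $\one_{A_j}Y^j$ show that $S\subset\Eig(M)$.

Let $\lambda\ge\lambda_*$ with $\lambda\notin S$. Then $\tau=\tau_\lambda$ differs from every $\tau_j$. Let $Y$ be a square-integrable solution of \eqref{cexp} on $(\tau,T]$. If $\tau_j<\tau$, then $\one_{A_j}Y$ solves the equation driven by $M^j$, so it vanishes by Steps 3 and 4. The remaining event is $\{\varrho>\tau\}$. Since $M=B$ up to time $\varrho$, the process
\[
\one_{\{\varrho>\tau\}}Y_t\exp\Big(i\int_{t\wedge\varrho}^t\theta\dd(B-M)\Big)
\]
is a square-integrable solution of the equation driven by $B$. It vanishes by Step 3. Thus $Y\equiv0$, and $\lambda\notin\Eig(M)$.
\end{proof}

Steps 3 and 4 have a consequence for the uniqueness of solutions.

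\begin{cor}
For every $\lambda>\lambda_*$, zero is the only square-integrable solution of \eqref{sys2} adapted to the natural filtration of the driving Brownian motion. Nevertheless, \eqref{sys2} has a square-integrable weak solution with $|x_T|=1$, in a filtration for which the driving Brownian motion has the PRP.
\end{cor}

Here the PRP follows from $\mathrm dB=\varepsilon\dd M$. Weak solutions of Forward-Backward SDEs are studied in \cite{MZZ,WZ}, and \cite{WZ} obtains a weak solution that is not strong from Tsirelson's path-dependent drift. Equation \eqref{sys2} is linear with constant coefficients.

\section{Appendix}

\subsection{Proof of Lemma \ref{equiv}}\label{App1}

Let $Y$ be an emerging solution for $(\tau,\theta)$ with $\E Y_T^2=1$. Let $(\tau,\tilde\theta)$ be an equivalent pair, and put $\tilde\Theta(t)=\int_t^T\tilde\theta^2\dd s$. For $a>\tau$ define
\[
Z^a=e^{(\Theta(a)-\tilde\Theta(a))/2}\,Y_a\,\cE_{a,T}(\tilde\theta).
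\]
For $\tau<a\le a'$, apply \eqref{prod} on $[a',T]$ and then on $[a,a']$. Together with \eqref{decay}, this gives
\[
\E[Z^aZ^{a'}]=\exp\Big(-\frac12\int_a^{a'}(\theta-\tilde\theta)^2\dd t\Big).
\]
So the $Z^a$ are unit vectors in $L^2$, and they converge as $a\downarrow\tau$ to a unit vector $Z$. The martingale $\E[Z^a\mid\F_t]$ solves \eqref{exp} with coefficient $\tilde\theta$ on $[a,T]$. By the It\^o isometry we may pass to the limit on each fixed interval $[a',T]$. Hence $\E[Z\mid\F_t]$ is an emerging solution for $(\tau,\tilde\theta)$.\qed

\subsection{Example in which $\cP_2$ is nonempty}\label{App2}

Take $T=\pi$, $H_{11}=1$, $H_{22}=h_{22}=-1$ and $H_{12}=H_{13}=H_{23}=0$. Let $H_{33}$ be smooth and negative, and equal to $-\cot t$ on $[\pi/6,\pi/3]$. Assumption \ref{A} and \eqref{peng} hold, and the threshold $\lambda_b$ of \cite{JW} equals $1$.

For $\lambda=2$, the functions $\phi=(-\cos t,\sin t)$ and $\theta=0$ form a profile whose contact set contains $[\pi/6,\pi/3]$. By Theorem \ref{reduction}, $2$ is an eigenvalue of infinite multiplicity for every noise. The simplicity assertion of \cite[Theorem 1.5]{JW} therefore needs the additional hypothesis $\cP_2\cap(\lambda_b,\infty)=\emptyset$. None of our proofs uses that assertion.

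\end{document}
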